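\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,textheight=676pt]{geometry}
\usepackage[sf,bf]{titlesec}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\top}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\B}{\mathcal{B}_0}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{center}
{\Large\sffamily\bfseries Identifiability in Unlinked Linear Regression:\\[.5ex]
A Short Proof for Gamma and Gaussian Covariates}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 2ex

\begin{abstract}
In \emph{unlinked linear regression} (ULR), the regression vector must be recovered from the distribution of the covariates and that of the response, without access to their joint distribution. Balabdaoui, Slawski and Steffani showed that this vector is unique for independent covariates of which one is Gaussian with non-zero mean and the others are Gamma with shape parameters having distinct subset sums. In this note, we prove their theorem in half a page. The logarithmic derivative of the characteristic function of the linear predictor is rational, and the coefficients can be read off from its partial fractions. The proof needs no auxiliary lemma, no induction and no condition on the noise distribution. We also give a short proof of their fourth-moment theorem for two covariates. Finally, we observe that Gamma covariates provide a counterexample to an informal conjecture of these authors.
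\end{abstract}

\section{Introduction}\label{sec:intro}

Regression is ordinarily carried out on pairs, each consisting of a covariate vector $X=(X_1,\ldots,X_d)^{\T}$ and the response $Y$ of the same unit. When covariates and responses are collected separately, the pairs are unavailable and only the two marginal distributions can be learned. \emph{Unlinked linear regression}, studied by Azadkia and Balabdaoui \cite{AB}, relates these distributions through
\begin{equation}\label{ULR}
Y \eqd \beta_0^{\T}X+\epsilon .
\end{equation}
Here $\beta_0\in\R^d$ is unknown, the noise $\epsilon$ has a fixed distribution and is independent of $X$, and $\eqd$ stands for equality in law.

Model \eqref{ULR} need not determine $\beta_0$. For a standard Gaussian vector $X$, for instance, it determines only the Euclidean norm of $\beta_0$. Balabdaoui, Slawski and Steffani \cite{BSS} investigate what can be said when the components of $X$ are independent but have different distributions. Their main positive result \cite[Theorem 5]{BSS} extends a two-dimensional example in \cite{AB}: it asserts that $\beta_0$ is unique for a class of Gamma and Gaussian covariates in arbitrary dimension. The result has since been used in \cite{BDD} to certify identifiability of simulation designs. Its proof, which is the only one we know of, runs over several pages, and the authors suggest that other tools may be needed to go further.

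The purpose of this note is to give a much simpler proof of that theorem in its full generality. The other positive result highlighted in \cite{BSS}, a criterion for $d=2$ based on fourth moments \cite[Theorem 6]{BSS}, is given a short proof as well. We fix notation in \S\ref{sec:statement}, review the original argument and the origin of our tools in \S\ref{sec:review}, and state the results in \S\ref{sec:results}. The proofs are in the appendix, and none of them relies on a result from the papers cited.

\section{Problem Statement}\label{sec:statement}

Following \cite{BSS}, we collect the regression vectors compatible with \eqref{ULR} in the set
\[
\B=\left\{\beta\in\R^d:\ \beta^{\T}X+\epsilon\eqd\beta_0^{\T}X+\epsilon\right\}.
\]
Identifiability is called \emph{strong} if $\B=\{\beta_0\}$ and \emph{weak} if $\B$ is finite.

We write $\Phi_\beta$ and $\Phi_\epsilon$ for the characteristic functions of $\beta^{\T}X$ and $\epsilon$. The distribution $\mathrm{Gamma}(\alpha,\lambda)$ has shape $\alpha$ and rate $\lambda$. Its characteristic function is $(1-it/\lambda)^{-\alpha}$, where the power is the principal one. The base has real part one, so this is a smooth function of $t\in\R$ without zeros.

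\section{Linear forms in Gamma variables: a review}\label{sec:review}

If $X_j\sim\mathrm{Gamma}(\alpha_j,\lambda_j)$, then $\beta_jX_j$ contributes the factor $(1-\beta_js/\lambda_j)^{-\alpha_j}$ to the moment-generating function of $\beta^{\T}X$. The idea of \cite{BSS}, which we retain, is to identify $\beta$ from the points $\lambda_j/\beta_j$ and the total shape attached to each of them. However, a moment-generating function is finite only up to the first of these points on each side of the origin. The proof in \cite{BSS} therefore separates the coefficients by sign, orders the points, and matches them by induction. It then groups ties and makes a second pass to match the exponents. Its starting point is the noiseless identity $\beta^{\T}X\eqd\beta_0^{\T}X$, which \cite[Lemma 1]{BSS} supplies under a condition on the zeros of $\Phi_\epsilon$.

All of these steps disappear upon taking a logarithmic derivative. The result is a rational function, which displays all the points $\lambda_j/\beta_j$ at once as simple poles. Moreover, it is determined by its values near the origin, where any noise can be divided out.

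These devices are classical, and what we contribute is their application to the theorem of \cite{BSS}. Working near the origin with logarithms of characteristic functions is routine in characterization problems \cite{KLR}. The logarithmic derivative is a basic tool in Thorin's theory of generalized Gamma convolutions \cite{Thorin,Bondesson,JRY}; in that language, identity \eqref{eq:mass} below is the elementary, finitely supported case of the uniqueness of the Thorin measure. Arras, Azmoodeh, Poly and Swan \cite[\S2]{AAPS} use the rationality of the logarithmic derivative to derive Stein operators for linear combinations of Gamma variables, and they use its partial fractions to compute a L\'evy measure. Nourdin and Poly \cite[Lemma 3.5]{NP} recover the weights in a combination of chi-square variables and a Gaussian by a different route, through cumulants and a Vandermonde system.

\section{The non-i.i.d.\ case: results}\label{sec:results}

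\subsection{Strong identifiability for Gamma and Gaussian covariates}

The following is Theorem 5 of \cite{BSS}, where it is stated for $d\ge3$.

\begin{theorem}[Balabdaoui, Slawski and Steffani]\label{thm:main}
Let $d\ge2$, and let \eqref{ULR} hold with an arbitrary noise distribution. Suppose that
\begin{itemize}
\item the components of $X$ are independent;
\item $X_j\sim\mathrm{Gamma}(\alpha_j,\lambda_j)$ with $\alpha_j,\lambda_j>0$ for $1\le j\le d-1$;
\item $X_d\sim\mathcal{N}(\mu,\sigma^2)$ with $\mu\neq0$ and $\sigma>0$;
\item distinct sets $I\subseteq\{1,\ldots,d-1\}$ have distinct sums $\sum_{j\in I}\alpha_j$.
\end{itemize}
Then $\B=\{\beta_0\}$.
\end{theorem}

\noindent The proof shows that the law of $Y$ determines the rational function
\begin{equation}\label{eq:R}
R_\beta(s)=\mu\beta_d+\sigma^2\beta_d^2\,s+\sum_{j=1}^{d-1}\frac{\alpha_j\beta_j}{\lambda_j-\beta_js},
\qquad \beta\in\B .
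\end{equation}
For any $\beta\in\R^d$ and $p\in\R$, the indices that contribute a pole at $p$ to this expression, and their total shape, are
\[
I_\beta(p)=\{1\le j\le d-1:\ p\beta_j=\lambda_j\},\qquad A_\beta(p)=\sum_{j\in I_\beta(p)}\alpha_j .
\]
The coefficient of $1/(p-s)$ in $R_\beta$ is $A_\beta(p)$, and by the last hypothesis this number determines the set $I_\beta(p)$.

\medskip
\noindent\emph{Example.} Let $d=4$, $(\alpha_1,\alpha_2,\alpha_3)=(1,2,4)$ and $\lambda_1=\lambda_2=\lambda_3=\mu=\sigma=1$. Suppose that
\[
R_\beta(s)=3+9s+\frac{5}{1/2-s}+\frac{2}{-1-s}.
\]
The only way to obtain $5$ as a subset sum is $\alpha_1+\alpha_3$, so $\beta_1=\beta_3=2$. Likewise, $2=\alpha_2$ gives $\beta_2=-1$. The constant term gives $\beta_4=3$.

\subsection{Arbitrary shapes and mean}

The same computation describes $\B$ when no restriction is placed on $\mu$ or on the subset sums.

\begin{corollary}\label{cor:all}
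In the setting of Theorem \ref{thm:main}, allow any $\mu\in\R$ and any $\alpha_1,\ldots,\alpha_{d-1}>0$. Then $\beta\in\B$ if and only if
\begin{equation}\label{eq:all}
\mu\beta_d=\mu\beta_{0d},\qquad \beta_d^2=\beta_{0d}^2,\qquad A_\beta(p)=A_{\beta_0}(p)\ \text{ for all }p\in\R .
\end{equation}
In particular, weak identifiability always holds.
\end{corollary}

\noindent It follows that neither restriction can be removed from Theorem \ref{thm:main}. If $\mu=0$, the sign of $\beta_{0d}$ is lost. If two sets $I\ne J$ have the same sum of shapes, then $\sum_{j\in I}\lambda_jX_j\eqd\sum_{j\in J}\lambda_jX_j$.

\subsection{Two covariates with finite fourth moments}

The next statement is Theorem 6 of \cite{BSS}. As there, it concerns the model without noise.

\begin{theorem}[Balabdaoui, Slawski and Steffani]\label{thm:four}
Let $X_1,X_2$ be independent with mean zero, variance one, and finite fourth moments $m_1,m_2$ that are not both equal to $3$. Given $(a_0,b_0)\neq(0,0)$, put
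\[
Y_0=a_0X_1+b_0X_2,\qquad c=\frac{\E[Y_0^4]}{(a_0^2+b_0^2)^2},\qquad
\B=\{(a,b)\in\R^2:\ aX_1+bX_2\eqd Y_0\}.
\]
Then $|\B|\le8$. Moreover, every $(a,b)\in\B$ satisfies $|a|=|a_0|$ and $|b|=|b_0|$ in each of the following cases:
\begin{itemize}
\item $c=3$;
\item $c\ne3$ and $\min\{w_1,w_2\}<1$, where $w_j=(m_j-3)/(c-3)$.
\end{itemize}
\end{theorem}

\noindent We keep the reduction to a quadratic equation found in \cite{BSS}. It expresses the additivity of fourth cumulants, a property familiar from independent component analysis \cite{HO}. In \cite{BSS} the equation is then solved explicitly, and its roots are located by a case analysis and an auxiliary lemma. We replace that part by one application of Rolle's theorem.

\section{Discussion}\label{sec:discussion}

For Gamma covariates, the law of the linear predictor records the total shape placed at each scale, and identifiability is the question of whether these totals reveal which covariates were used. This point of view bears on the informal conjecture that closes \cite{BSS}. The conjecture concerns independent covariates of variance one, at most one of them Gaussian. It says that $\beta_0$ is determined up to signs and permutations whenever the representation is \emph{minimal}, that is, whenever no linear combination of a proper sub-vector of $X$ has the law of $\beta_0^{\T}X$.

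Corollary \ref{cor:all} suggests exchanging the scales of two groups with the same total shape. Take independent $X_1,X_2\sim\mathrm{Gamma}(1,1)$ and $X_3\sim\mathrm{Gamma}(2,\sqrt2)$. These are the covariates of \cite[\S4.3]{BSS}, rescaled to variance one. Then
\[
X_1+X_2+2\sqrt2\,X_3\ \eqd\ 2X_1+2X_2+\sqrt2\,X_3,
\]
since both sides have characteristic function $(1-it)^{-2}(1-2it)^{-2}$. The two coefficient vectors are not related by sign changes and a permutation. Both representations are minimal: the modulus of their characteristic function is of order $t^{-4}$ as $t\to\infty$, whereas for a combination that omits a covariate it is of exact order $t^{-k}$ for some $k\le3$. Thus the conjecture fails in the form stated. The set $\B$ is still finite in this example, so the weaker question of whether minimality implies weak identifiability is not settled here.

\begin{thebibliography}{99}

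\bibitem{AAPS} B.~Arras, E.~Azmoodeh, G.~Poly, and Y.~Swan. Stein characterizations for linear combinations of gamma random variables. arXiv:1709.01161, 2017.

\bibitem{AB} M.~Azadkia and F.~Balabdaoui. Linear regression with unmatched data: A deconvolution perspective. \emph{Journal of Machine Learning Research}, 25(197):1--55, 2024.

\bibitem{BDD} F.~Balabdaoui, A.~Di Noia, and C.~Durot. Deconvolution in unlinked linear models. arXiv:2512.19929, 2025.

\bibitem{BSS} F.~Balabdaoui, M.~Slawski, and J.~Steffani. Identifiability in unlinked linear regression: Some results and open problems. arXiv:2507.14986, 2025.

\bibitem{Bondesson} L.~Bondesson. \emph{Generalized Gamma Convolutions and Related Classes of Distributions and Densities}. Lecture Notes in Statistics 76. Springer, 1992.

\bibitem{HO} A.~Hyv\"arinen and E.~Oja. Independent component analysis: algorithms and applications. \emph{Neural Networks}, 13:411--430, 2000.

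\bibitem{JRY} L.~F.~James, B.~Roynette, and M.~Yor. Generalized Gamma convolutions, Dirichlet means, Thorin measures, with explicit examples. \emph{Probability Surveys}, 5:346--415, 2008.

\bibitem{KLR} A.~M.~Kagan, Yu.~V.~Linnik, and C.~R.~Rao. \emph{Characterization Problems in Mathematical Statistics}. Wiley, 1973.

\bibitem{NP} I.~Nourdin and G.~Poly. Convergence in law in the second Wiener/Wigner chaos. \emph{Electronic Communications in Probability}, 17(36), 2012. Corrected version: arXiv:1205.2684.

\bibitem{Thorin} O.~Thorin. An extension of the notion of a generalized $\Gamma$-convolution. \emph{Scandinavian Actuarial Journal}, pages 141--149, 1978.

\end{thebibliography}

\subsection*{Appendix: Proofs}

\subsubsection*{Proof of Theorem \ref{thm:main}}

For $\beta\in\R^d$, let $R_\beta$ be given by the formula in \eqref{eq:R}. By independence, for all real $t$,
\begin{equation}\label{eq:cf}
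\Phi_\beta(t)=e^{i\mu\beta_dt-\sigma^2\beta_d^2t^2/2}\prod_{j=1}^{d-1}\Big(1-\frac{i\beta_jt}{\lambda_j}\Big)^{-\alpha_j},
\qquad\text{and hence}\qquad
\frac{\Phi_\beta'(t)}{\Phi_\beta(t)}=iR_\beta(it).
\end{equation}
Let $\beta\in\B$, so that $\Phi_\beta\Phi_\epsilon=\Phi_{\beta_0}\Phi_\epsilon$. Since $\Phi_\epsilon$ is continuous and $\Phi_\epsilon(0)=1$, we have $\Phi_\beta=\Phi_{\beta_0}$ on an open interval around $0$. By \eqref{eq:cf}, the rational functions $R_\beta$ and $R_{\beta_0}$ agree at infinitely many points, so they are identical.

Fix $p\in\R$. The expression $(p-s)\,\alpha_j\beta_j/(\lambda_j-\beta_js)$ equals $\alpha_j$ if $p\beta_j=\lambda_j$, and otherwise tends to $0$ as $s\to p$. Therefore
\begin{equation}\label{eq:mass}
\sum_{j:\ p\beta_j=\lambda_j}\alpha_j
\;=\;\lim_{s\to p}\,(p-s)R_\beta(s)
\;=\;\lim_{s\to p}\,(p-s)R_{\beta_0}(s)
\;=\;\sum_{j:\ p\beta_{0j}=\lambda_j}\alpha_j .
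\end{equation}
As the subset sums are distinct, the two index sets coincide. That is, for all $p\in\R$ and $j\le d-1$,
\[
p\beta_j=\lambda_j\quad\Longleftrightarrow\quad p\beta_{0j}=\lambda_j .
\]
Unless $\beta_j=\beta_{0j}=0$, some $p\ne0$ satisfies one of these equations, and hence both. Thus $\beta_j=\beta_{0j}$ for every $j\le d-1$. The identity $R_\beta(0)=R_{\beta_0}(0)$ now reduces to $\mu\beta_d=\mu\beta_{0d}$, and $\mu\ne0$ gives $\beta=\beta_0$. \hfill$\square$

\subsubsection*{Proof of Corollary \ref{cor:all}}

Collecting the terms with the same value of $p=\lambda_j/\beta_j$ in \eqref{eq:R} and \eqref{eq:cf} gives
\[
R_\beta(s)=\mu\beta_d+\sigma^2\beta_d^2s+\sum_p\frac{A_\beta(p)}{p-s},
\qquad
\Phi_\beta(t)=e^{i\mu\beta_dt-\sigma^2\beta_d^2t^2/2}\prod_p\Big(1-\frac{it}{p}\Big)^{-A_\beta(p)},
\]
where $p$ runs over the finitely many points with $A_\beta(p)>0$, all of which are non-zero. By the second formula, \eqref{eq:all} implies $\beta\in\B$.

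Conversely, let $\beta\in\B$. Up to and including \eqref{eq:mass}, the preceding proof uses neither $\mu\neq0$ nor the condition on subset sums. Hence $R_\beta=R_{\beta_0}$ and $A_\beta=A_{\beta_0}$. Since $\sigma>0$, the first formula yields the other two identities in \eqref{eq:all}.

Finally, \eqref{eq:all} leaves at most two values for $\beta_d$. For $j\le d-1$, it forces $\beta_j$ to be $0$ or $\lambda_j/p$ for one of the finitely many $p$ with $A_{\beta_0}(p)>0$. So $\B$ is finite. \hfill$\square$

\subsubsection*{Proof of Theorem \ref{thm:four}}

Put $k_j=m_j-3$ and $r^2=a_0^2+b_0^2$. For all real $a,b$,
\[
\E[(aX_1+bX_2)^2]=a^2+b^2,\qquad \E[(aX_1+bX_2)^4]=3(a^2+b^2)^2+k_1a^4+k_2b^4 .
\]
Hence every $(a,b)\in\B$ satisfies $(a^2,b^2)=r^2(x,1-x)$ for some $x\in[0,1]$ with
\begin{equation}\label{eq:q}
q(x):=k_1x^2+k_2(1-x)^2=c-3 .
\end{equation}
The polynomial $q$ is not constant, because $q'(0)=-2k_2$ and $q'(1)=2k_1$ are not both zero. So \eqref{eq:q} has at most two solutions. Each determines $(a,b)$ up to signs, whence $|\B|\le8$.

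Suppose that some $(a,b)\in\B$ has $(|a|,|b|)\ne(|a_0|,|b_0|)$. Then \eqref{eq:q} has two solutions $0\le x_1<x_2\le1$. By Rolle's theorem, $k_1\xi=k_2(1-\xi)$ for some $\xi\in(0,1)$. Thus $k_1$ and $k_2$ are non-zero and of the same sign, and $c-3=q(x_1)$ is non-zero and of that sign too. It follows that the parabola
\[
g(x)=\frac{q(x)}{c-3}=w_1x^2+w_2(1-x)^2
\]
opens upward. It equals $1$ at $x_1$ and $x_2$, so it is at least $1$ outside $(x_1,x_2)$. In particular, $w_1=g(1)\ge1$ and $w_2=g(0)\ge1$. We have shown that $c\ne3$ and $\min\{w_1,w_2\}\ge1$, which excludes both cases listed in the theorem. \hfill$\square$

\end{document}
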